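\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Length of the Blurring Mean-Shift Process:\\
A Bound Free of the Sample Size and the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The blurring mean-shift process repeatedly replaces every data point by a
kernel-weighted average of the current points. \citet{chen} showed that it
converges on a finite data set whenever the kernel decreases with distance.
Under the same condition, we prove that the kernel-weighted mean distance
between two points is summable over the iterations, with a bound that depends
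only on the kernel and on the radius $R$ of the data. The sample size, the
dimension and the weights do not enter, and the kernel need not be continuous.
It follows that the trajectories of $N$ equally weighted points have total
length $O(N^2)$. It also follows that, for every initial distribution with
bounded support, almost every trajectory has finite length and converges to
one of finitely many clusters. For truncated kernels that are Lipschitz at the
origin the bound is $O(R^2)$, and an example shows that this order is attained.

\medskip\noindent
{\bf keywords} Mean-shift, Convergence, Finite length, Clustering, Lyapunov
function, Bounded confidence.
\end{abstract}

\section{Introduction}

Mean-shift methods go back to \citet{fukunaga} and \citet{cheng}, and have been
widely used for clustering and image segmentation since \citet{comaniciu}. In
the blurring version the data themselves move, and the points that gather at
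one location form a cluster. With a flat kernel, the same iteration is the
opinion model of \citet{hk}.

Let $x_1^{(0)},\ldots,x_N^{(0)}\in\mathbb R^p$ have positive weights
$w_1,\ldots,w_N$, scaled to have sum one. Given an influence function (or
kernel) $f$, the process is
\begin{equation}\label{eq:bms}
x_i^{(t+1)}=\frac{\sum_j f(\|x_i^{(t)}-x_j^{(t)}\|)\,w_j\,x_j^{(t)}}
{\sum_j f(\|x_i^{(t)}-x_j^{(t)}\|)\,w_j}.
\end{equation}
Theorem 1 of \citet{chen} states that every $x_i^{(t)}$ has a limit if $f$ is
positive and decreasing with respect to distance (PDD). Its proof removes the
points from a sequence of convex hulls a few at a time. It therefore needs $N$
to be finite, and it does not bound how far the points travel.

We strengthen that theorem, with no further assumption on $f$, to the
inequality
\begin{equation}\label{eq:intro}
\sum_{t=0}^\infty\ \sum_{i,j} w_iw_j\,
f(\|x_i^{(t)}-x_j^{(t)}\|)\,\|x_i^{(t)}-x_j^{(t)}\|\ \le\ C(f,R),
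\end{equation}
where $R$ is the radius of a ball containing the data. Because the distances
appear to the first power, (\ref{eq:intro}) controls the lengths of the
trajectories, whereas the usual energy argument controls only the squares of
the steps. Because the constant is free of $N$, $p$ and the weights, the
inequality makes sense for a whole population, and we prove it in that form.

Section 2 reviews earlier results and states our conditions. In Section 3 we
prove (\ref{eq:intro}) and extend it to weights and kernels that change during
the process. Section 4 treats the population process and its approximation by
samples. Section 5 shows that the growth in $R$ obtained for truncated kernels
cannot be reduced, and Section 6 concludes.

\section{Related Work and Conditions}

\subsection{Earlier bounds}

If $f(2R)>0$, all points influence one another and the diameter decreases
geometrically \citep{cheng}. This gives (\ref{eq:intro}) with a constant
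involving $1/f(2R)$, which is exponential in $R^2$ for the Gaussian kernel.
The argument does not apply when several clusters can form.

For finite $N$, convergence is also part of the theory of averaging with
reciprocal influences; see \citet{ht}. The left side of (\ref{eq:intro}) is a
weighted form of the total $1$-energy of \citet{chazelle}. He bounded this
energy for general bidirectional averaging systems, and showed that in such
systems it can be exponential in $N$.

The process (\ref{eq:bms}) also has a monotone pairwise energy, used in various
forms by \citet{rmf}, \citet{bht}, \citet{jabin} and \citet{yt}. The last paper
obtains asymptotic rates for wide classes of kernels. For the flat kernel and
equal weights, \citet{martinsson} used the energy to show that the process
stops after $O(N^4)$ steps, which bounds (\ref{eq:intro}) by a power of $N$.
None of these results bounds (\ref{eq:intro}) independently of $N$.

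For a continuum of points, \citet{bht} obtained partial convergence results for
the flat kernel on the line. \citet{canuto} and \citet{ho} proved convergence
theorems for symmetric models, which lack the denominator in (\ref{eq:bms}). In
those models the second moment decreases. In (\ref{eq:bms}) it need not. One
step does decrease the second moment weighted by the current denominators, but
these change from step to step. Our main device is to weight the second moment
by the pairwise energy instead. The resulting errors are controlled by a local
energy balance, in the spirit of the balance laws of continuum mechanics.

\subsection{The weights}

We represent weighted data by the probability measure
$\mu=\sum_iw_i\delta_{x_i}$, and we allow any probability measure $\mu$ with
bounded support. Put
\begin{equation}\label{eq:update}
\rho(x)=\int f(\|x-y\|)\,d\mu(y),\qquad
x'=\frac1{\rho(x)}\int f(\|x-y\|)\,y\,d\mu(y),
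\end{equation}
with $x'=x$ if $\rho(x)=0$. Let $\mu'$ be the image of $\mu$ under
$x\mapsto x'$. The process is $\mu_{t+1}=\mu_t'$, and it stays in any closed
ball that carries $\mu_0$. The summand of (\ref{eq:intro}) is $S(\mu_t)$, where
\[
S(\mu)=\iint f(\|x-y\|)\,\|x-y\|\,d\mu(x)\,d\mu(y).
\]
By the triangle inequality,
\begin{equation}\label{eq:force}
\int\rho(x)\,\|x'-x\|\,d\mu(x)\le S(\mu).
\end{equation}

\subsection{The influence function}

\begin{definition}
A function $f:[0,\infty)\to[0,\infty)$ is admissible if it is nonincreasing and
$f(0+)>0$. Its range is $r_f=\sup\{r:f(r)>0\}\in(0,\infty]$.
\end{definition}

A PDD function in the sense of \citet{chen} is a nonincreasing function of the
distance, with values in $[0,1]$, that equals $1$ exactly at distance zero. If
such a function has $f(0+)=0$, no point moves and $S=0$. Every other PDD
function is admissible, and so is the flat kernel. Jumps are allowed anywhere,
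including at the origin. For admissible $f$ we have $\rho>0$ on the support of
$\mu$.

\section{Convergence}

\begin{theorem}\label{thm:main}
Let $f$ be admissible and $R\ge1$. There is a finite constant $C(f,R)$ such
that, for every $p$ and every probability measure $\mu_0$ carried by a ball of
radius $R$ in $\mathbb R^p$,
\[
\sum_{t=0}^\infty S(\mu_t)\le C(f,R).
\]
If $f(0+)-f(r)=O(r)$ as $r\downarrow0$, one can take $C(f,R)=C_fR^{10}$. If in
addition $r_f<\infty$, one can take $C(f,R)=C_fR^2$. Here $C_f$ depends only on
$f$.
\end{theorem}

We construct a bounded function of $\mu$ that decreases by at least $S(\mu)$ in
one step. The proof runs as follows.
\begin{itemize}
\item We derive a local form of the energy identity (Lemma \ref{lem:identity}).
\item With it we show that an energy-weighted second moment pays for the
variances of the neighborhoods, up to error terms (Lemma \ref{lem:moment}).
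\item These variances control the squared distances between neighbors
(Lemma \ref{lem:variance}).
\item Tight groups of points contract, so squared distances control first
powers, up to a telescoping term (Lemma \ref{lem:short}). This also lets us
absorb the error caused by the irregularity of $f$ near zero.
\end{itemize}

We first normalize. Multiplying $f$ by a constant and changing the unit of
length, in a way that depends only on $f$, we may assume
\begin{equation}\label{eq:norm}
f(0+)=1,\qquad b:=f(0)\ge1,\qquad f(r)\ge1-\frac1{5b}\quad\mbox{for }r\le2.
\end{equation}
We center the ball at the origin, and enlarge it if necessary so that $R\ge1$
in the new unit. Distances above $2R$ never occur, so we set $f=0$ there. Then
$f$ vanishes on $(h,\infty)$, where $h=\min(r_f,2R)$. We use only this property
of $h$ and the inequalities $2\le h\le2R$.

Until the end of the proof we consider a single step $\mu\mapsto\mu'$. Double
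integrals are taken against $d\mu(x)\,d\mu(y)$, and
\[
r=\|x-y\|,\qquad r'=\|x'-y'\|,\qquad \sigma=(x'-x)+(y'-y).
\]
We write $f$ for $f(r)$. A prime on a function of $\mu$ denotes its value at
$\mu'$. Besides $S=\iint fr$, we use
\[
A=\iint fr^2,\qquad G=\iint f\,\|y-x'\|^2 .
\]
Since $x'$ is the $f$-weighted mean of $y$, and $f$ is symmetric in $x$ and $y$,
\begin{equation}\label{eq:G}
G=\iint f\,(\|y\|^2-\|x'\|^2)=\iint f\,(\|x\|^2-\|x'\|^2),\qquad G\le A.
\end{equation}

\begin{lemma}\label{lem:identity}
For every bounded measurable function $\psi$,
\[
\iint f\,\psi(x)(r^2-r'^2)=\iint f\,\psi(x)\|\sigma\|^2
+\iint f\,\{\psi(x)-\psi(y)\}\langle x'-y',\sigma\rangle .
\]
In particular, $\iint f(r^2-r'^2)=\iint f\|\sigma\|^2$ and $\iint fr'^2\le A$.
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
r^2-r'^2=\|\sigma\|^2+2\langle x'-y',\sigma\rangle+4\langle x'-x,\,y-x'\rangle .
\]
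Multiply by $f\psi(x)$ and integrate. The last term vanishes on integration in
$y$, by (\ref{eq:update}). The middle term changes sign when $x$ and $y$ are
exchanged, so $2\psi(x)$ may be replaced there by $\psi(x)-\psi(y)$.
\end{proof}

The case $\psi=1$ is the known identity behind the monotonicity of the energy.
We need a version of the energy that accounts for a jump of $f$ at zero. Let
\[
\kappa=\int_0^\infty2sf(s)\,ds,\qquad
k(r)=\int_r^\infty2sf(s)\,ds+\kappa(b-1)\one\{r=0\}.
\]
Then $1\le\kappa\le h^2$ and $0\le k\le k(0)=\kappa f(0)$. Define
$e=k(r')-k(r)-f(r)(r^2-r'^2)$, that is,
\begin{equation}\label{eq:e}
e=\int_r^{r'}2s\{f(r)-f(s)\}\,ds+\kappa(b-1)\big(\one\{r'=0\}-\one\{r=0\}\big).
\end{equation}
The first term is nonnegative because $f$ is nonincreasing. The second is
nonnegative because $r=0$ implies $r'=0$. By Lemma \ref{lem:identity}, the
energy $E=\kappa^{-1}\iint k(r)\in[0,b]$ has increment
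\begin{equation}\label{eq:D}
D:=E'-E=\frac1\kappa\iint\big(e+f\|\sigma\|^2\big)\ge0 .
\end{equation}

We now place the energy of each pair at its midpoint and take the second
moment, with a correction for the length of the pair:
\[
H=\frac1\kappa\iint\left\{k(r)\Big\|\frac{x+y}2\Big\|^2
-\frac12\int_0^rs^3f(s)\,ds\right\}.
\]
Since $r\le2R$, we have $|H|\le bR^2$.

\begin{lemma}\label{lem:moment}
Suppose that $\theta\ge0$ and $L\ge1$ satisfy
\begin{equation}\label{eq:modulus}
1-f(s)\le\theta+Ls\qquad\mbox{for }0<s\le1.
\end{equation}
Then
\[
G\le H-H'+2R^2D+6h^2LR\sqrt{AD}+4h^2R\,\theta S .
\]
\end{lemma}

\begin{proof}
Write $u=\|x+y\|^2/4$, $u'=\|x'+y'\|^2/4$ and $q=r^2-r'^2$. Then
$0\le u,u'\le R^2$ and $|u'-u|\le R\|\sigma\|$. No point moves by more than $h$.
Hence, wherever $f>0$, we have $r'\le3h$ and $|q|\le2h(r+r')$. The definition of
$e$ gives
\begin{align}
k(r')u'-k(r)u={}&eu'+fq\,\frac{u+u'}2+\kappa f\,(u'-u)\nonumber\\
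&+\frac{fq}2(u'-u)+\{k(r)-\kappa f\}(u'-u).\label{eq:product}
\end{align}
We integrate the five terms in turn. The first contributes at most
$R^2\iint e$.

For the second, put $\psi(x)=(\|x\|^2+\|x'\|^2)/2$. By the parallelogram law,
\[
\frac{u+u'}2=\frac{\psi(x)+\psi(y)}2-\frac{r^2+r'^2}8 .
\]
Also $0\le\psi\le R^2$ and $|\psi(x)-\psi(y)|\le R(r+r')$. By symmetry and Lemma
\ref{lem:identity}, the second term contributes at most
\[
R^2\iint f\|\sigma\|^2+3hR\iint f\,(r+r')\|\sigma\|+\frac18\iint f\,(r'^4-r^4).
\]
The last integral is matched by the correction in $H$. Indeed, $f(r)-f(s)$ has
constant sign for $s$ between $r$ and $r'$, and $s\le2R$, so (\ref{eq:e}) gives
\[
\frac18f(r)(r'^4-r^4)-\frac12\int_r^{r'}s^3f(s)\,ds
=\frac12\int_r^{r'}s^3\{f(r)-f(s)\}\,ds\le R^2e .
\]

By the parallelogram law, (\ref{eq:G}) and Lemma \ref{lem:identity}, the third
term contributes
\[
-\kappa G+\frac\kappa4\iint f\|\sigma\|^2\le-\kappa G+R^2\iint f\|\sigma\|^2 .
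\]
The fourth contributes at most $hR\iint f(r+r')\|\sigma\|$.

For the fifth term, we claim that
\begin{equation}\label{eq:mismatch}
|k(r)-\kappa f(r)|\le2h^2(\theta+Lr)f(r)\qquad\mbox{for all }r\ge0 .
\end{equation}
At $r=0$ the left side is zero. For $0<r\le1$,
\[
k(r)-\kappa f(r)=\kappa\{1-f(r)\}-\int_0^r2sf(s)\,ds
\]
is the difference of two numbers in $[0,h^2(\theta+Lr)]$, and $f(r)\ge1/2$. For
$r>1$, both $k(r)$ and $\kappa f(r)$ lie in $[0,h^2f(r)]$. This proves
(\ref{eq:mismatch}). By (\ref{eq:force}), $\iint f\|\sigma\|\le2S$. Hence the
fifth term contributes at most $4h^2R\theta S+2h^2LR\iint fr\|\sigma\|$.

By the Cauchy--Schwarz inequality, Lemma \ref{lem:identity} and (\ref{eq:D}),
both $\iint fr\|\sigma\|$ and $\iint fr'\|\sigma\|$ are at most
$\sqrt{\kappa AD}$. Adding the contributions,
\[
\kappa(H'-H)\le-\kappa G+2R^2\kappa D+(8h+2h^2L)R\sqrt{\kappa AD}+4h^2R\theta S .
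\]
Divide by $\kappa\ge1$ and use $8h\le4h^2L$.
\end{proof}

Lemma \ref{lem:moment} has $G$ on the left and the larger quantity $A$ on the
right. For general averaging, $G$ can be much smaller than $A$: two distant
groups may simply exchange places. The next lemma rules this out, using the
fact that the members of a concentrated group influence one another.

\begin{lemma}\label{lem:variance}
$A\le40\,bh^2\,G$.
\end{lemma}

\begin{proof}
Fix $0<s\le1$, and let
\[
g(x)=\int f(\|x-y\|)\,\one\{\|y-x'\|>s\}\,d\mu(y).
\]
Call $x$ diffuse if $g(x)>\rho(x)/(4b)$. Let $x$ and $y$ be points of the
support with $\|x-y\|>4s$. We claim that one of them is diffuse, or that
$\|y-x'\|>s$, or that $\|x-y'\|>s$.

Suppose not, and let $B$ be the closed ball of radius $s$ about $x'$. Then
\[
\tfrac34\rho(x)\le\rho(x)-g(x)\le b\,\mu(B).
\]
Every $z\in B$ satisfies $\|z-y\|\le2s\le2$ and
\[
\|z-y'\|\ge\|x-y\|-\|x-y'\|-\|y-z\|>s .
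\]
Hence $g(y)\ge\mu(B)/2$ by (\ref{eq:norm}). As $y$ is not diffuse,
$\rho(y)\ge4b\,g(y)\ge\frac32\rho(x)$. In the same way
$\rho(x)\ge\frac32\rho(y)$, which is impossible since $\rho(x)>0$.

The claim gives
\[
\iint f\,\one\{r>4s\}\le(8b+2)\int g\,d\mu\le10b\iint f\,\one\{\|y-x'\|>s\}.
\]
Integrating against $32s\,ds$ over $(0,1)$, we get
$\iint f\min(r,4)^2\le160\,bG$. Finally, $r\le(h/2)\min(r,4)$ wherever $f>0$.
\end{proof}

It remains to pass from $A$ to $S$, where only short distances cause
difficulty. For a finite measure $\nu$ with centroid $c_\nu$, let
$M(\nu)=\int\|x-c_\nu\|\,d\nu(x)$, and let $M(0)=0$. Suppose that
$\nu_1\le\nu_2$ are carried by a set of diameter at most $2$, and that
$\nu_2-\nu_1$ has mass $m$. Then
\begin{equation}\label{eq:M}
|M(\nu_2)-M(\nu_1)|\le4m .
\end{equation}
Indeed, removing $\nu_2-\nu_1$ from the integral defining $M(\nu_2)$ changes it
by at most $2m$. Moving the center to $c_{\nu_1}$ then changes it by at most
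\[
\nu_1(\mathbb R^p)\,\|c_{\nu_1}-c_{\nu_2}\|
=\Big\|\int(x-c_{\nu_2})\,d(\nu_2-\nu_1)(x)\Big\|\le2m .
\]
Let $I_z$ be the closed unit ball about $z$, and define
\[
U=\int M(\mu|_{I_z})\,d\mu(z),\qquad P=\int\mu(I_z)\,d\mu(z),\qquad
V=4bU-16bP .
\]
We have $0\le U\le2$ and $0\le P\le1$, so $|V|\le16b$.

\begin{lemma}\label{lem:short}
$S\le V-V'+300\,bA$.
\end{lemma}

\begin{proof}
It suffices to prove the two inequalities
\begin{align}
S&\le2U+6A,\label{eq:SU}\\
U'&\le\Big(1-\frac1{2b}\Big)U+4(P'-P)+72A,\label{eq:UU}
\end{align}
since (\ref{eq:UU}) says that $2U\le V-V'+288\,bA$. Put
$a(x)=\int f(r)r^2\,d\mu(y)$, so that $\int a\,d\mu=A$.

\emph{Proof of (\ref{eq:SU}).} For $x$ in the support, let $m_1(x)$ and $m_3(x)$
be the masses of the closed balls about $x$ of radii $1/2$ and $3/2$. Let
$d(x)=\int r\,\one\{r\le1/2\}\,d\mu(y)$. Then $S\le\int d(x)\,d\mu(x)+2A$. The
triangle inequality gives
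\[
2U\ge\int\frac1{\mu(I_z)}\left(\iint_{I_z\times I_z}r\right)d\mu(z).
\]
Keep only the triples with $\|y-x\|\le1/2$ and $\|z-x\|\le1/2$. They satisfy
$x,y\in I_z$ and $\mu(I_z)\le m_3(x)$, so
\[
2U\ge\int d(x)\,\frac{m_1(x)}{m_3(x)}\,d\mu(x).
\]
Since $d(x)\le m_3(x)/2$, and $f(r)r^2\ge1/8$ for $1/2<r\le3/2$,
\[
d(x)\Big(1-\frac{m_1(x)}{m_3(x)}\Big)\le\frac{m_3(x)-m_1(x)}2\le4a(x).
\]
This proves (\ref{eq:SU}).

\emph{Proof of (\ref{eq:UU}).} Let $\tilde\rho(x)$ and $\tilde x$ be given by
(\ref{eq:update}) with $\tilde f=\min(f,1)$ in place of $f$. The two kernels
differ only at zero. Therefore, on the support,
\[
x'=x+\lambda(x)(\tilde x-x),\qquad
\lambda(x)=\tilde\rho(x)/\rho(x)\in[1/b,1].
\]
For a Borel set $J$, write $M(J)$ for $M(\mu|_J)$. Write $M'(J)$ for $M$ of the
image of $\mu|_J$ under $x\mapsto x'$. Fix $z$ in the support and set
\[
I=I_z,\qquad I'=\{x:\|x'-z'\|\le1\},\qquad J=I\cap I',
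\]
\[
K_z=\{y:\|y-z\|\le2\}\setminus J .
\]
If $y\in K_z$, then $f(\|y-z\|)\ge1/2$, and either $\|y-z\|>1$ or
$\|y'-z'\|>1$. Hence
\begin{equation}\label{eq:K}
\int\mu(K_z)\,d\mu(z)\le2\iint f\,(r^2+r'^2)\le4A .
\end{equation}

Suppose that $\mu(J)>0$. Let $c$ and $c^+$ be the centroids of $J$ before and
after the update. We have $x'-c=(1-\lambda)(x-c)+\lambda(\tilde x-c)$. Since
$\int_J(x-c)\,d\mu=0$,
\[
\mu(J)(c^+-c)=-\int_J\Big(\lambda-\frac1b\Big)(x-c)\,d\mu
+\int_J\lambda\,(\tilde x-c)\,d\mu .
\]
The coefficients $1-\lambda$ and $\lambda-1/b$ are nonnegative and have sum
$1-1/b$. It follows that
\begin{align}
M'(J)&\le\int_J\|x'-c\|\,d\mu+\mu(J)\|c^+-c\|\nonumber\\
&\le\Big(1-\frac1b\Big)M(J)+2\int_J\|\tilde x-c\|\,d\mu .\label{eq:lazy}
\end{align}
To estimate the last integral, write, for $x\in J$ in the support,
\[
\tilde\rho(x)(\tilde x-c)=\int_J\{\tilde f(r)-1\}(y-c)\,d\mu(y)
+\int_{J^c}\tilde f(r)(y-c)\,d\mu(y).
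\]
By (\ref{eq:norm}), the first integral has norm at most $M(J)/(5b)$. In the
second, $\|y-c\|\le r+2$. This is at most $3r^2$ when $r>1$. When $r\le1$ it is
at most $3$, and $y\in K_z$. Thus
\[
\tilde\rho(x)\,\|\tilde x-c\|\le\frac{M(J)}{5b}+3a(x)+3\mu(K_z).
\]
Also $\tilde\rho(x)\ge\frac45\mu(J)$. Substituting in (\ref{eq:lazy}),
\begin{equation}\label{eq:MJ}
M'(J)\le\Big(1-\frac1{2b}\Big)M(J)+6\int_I\frac a{\tilde\rho}\,d\mu+8\mu(K_z).
\end{equation}
This holds trivially when $\mu(J)=0$.

Now $I\setminus J\subseteq K_z$, and
$\mu(I'\setminus J)=\mu(I')-\mu(I)+\mu(I\setminus J)$. Apply (\ref{eq:M}) to
$J\subseteq I$ before the update, and to $J\subseteq I'$ after it. Together with
(\ref{eq:MJ}), this gives
\[
M'(I')\le\Big(1-\frac1{2b}\Big)M(I)+4\{\mu(I')-\mu(I)\}+16\mu(K_z)
+6\int_I\frac a{\tilde\rho}\,d\mu .
\]
Integrate against $d\mu(z)$. The integrals of $M'(I')$ and $\mu(I')$ are $U'$
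and $P'$. By Fubini's theorem and (\ref{eq:norm}),
\[
\int\!\int_{I_z}\frac{a(x)}{\tilde\rho(x)}\,d\mu(x)\,d\mu(z)
=\int a(x)\frac{\mu(I_x)}{\tilde\rho(x)}\,d\mu(x)\le\frac54A .
\]
With (\ref{eq:K}), this proves (\ref{eq:UU}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\theta=(2\cdot10^5\,b^2h^4R)^{-1}$. Since $f(0+)=1$, there is
$\eta\in(0,1]$ with $1-f(\eta)\le\theta$, and then (\ref{eq:modulus}) holds with
$L=1/\eta$. Lemmas \ref{lem:moment} and \ref{lem:variance} give
\[
A\le40bh^2(H-H')+80bh^2R^2D+240bh^4LR\sqrt{AD}+160bh^4R\theta S .
\]
The third term is at most $A/2+28800\,b^2h^8L^2R^2D$. Hence
\[
A\le80bh^2(H-H')+6\cdot10^4\,b^2h^8L^2R^2D+320bh^4R\theta S .
\]
Insert this in Lemma \ref{lem:short}. By the choice of $\theta$, the coefficient
of $S$ on the right is at most $1/2$. Since $D=E'-E$, we obtain
\begin{equation}\label{eq:lyap}
S\le\Lambda-\Lambda',\qquad
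\Lambda=2V+48000\,b^2h^2H-3.6\cdot10^7\,b^3h^8L^2R^2E .
\end{equation}
Sum over the iterations. The bounds $|V|\le16b$, $|H|\le bR^2$ and
$0\le E\le b$ yield
\[
\sum_{t=0}^\infty S(\mu_t)\le4\cdot10^7\,b^4h^8L^2R^2 ,
\]
and the right side depends only on $f$ and $R$. If $1-f(r)=O(r)$ as
$r\downarrow0$, then (\ref{eq:modulus}) holds with an $L$ that depends only on
$f$. The last two assertions follow from $h\le2R$ and from $h\le r_f$,
respectively.
\end{proof}

For finite data we obtain the following quantitative form of Theorem 1 of
\citet{chen}. Let $\ell_i=\sum_t\|x_i^{(t+1)}-x_i^{(t)}\|$ be the length of the
$i$th trajectory.

\begin{corollary}\label{cor:finite}
Let $f$ be admissible, and let the data in (\ref{eq:bms}) lie in a ball of
radius $R\ge1$.
\begin{enumerate}
\item $\sum_iw_i^2\ell_i\le C(f,R)/f(0)$. In particular every point converges,
and for equal weights $\sum_i\ell_i\le C(f,R)N^2/f(0)$.
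\item Let $0<\epsilon\le s$, $f(s)>0$ and $\gamma>0$. There are at most
$C(f,R)/\{\gamma\epsilon f(s)\}$ iterations at which the pairs with distance in
$[\epsilon,s]$ have total weight $\sum w_iw_j\ge\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use (\ref{eq:force}) and $\rho(x_i)\ge f(0)w_i$. Each iteration counted
in (ii) has $S(\mu_t)\ge\gamma\epsilon f(s)$.
\end{proof}

\citet{chen} also discusses weights that are re-evaluated during the process,
and influence functions that depend on time. As (\ref{eq:lyap}) concerns a
single step, it applies to both.

\begin{corollary}\label{cor:varying}
Let $f$ be admissible, and let the data lie in a ball of radius $R\ge1$. Suppose
that step $t$ of (\ref{eq:bms}) uses positive weights $w_i^{(t)}$ with sum one,
and a nonincreasing function $f_t\ge f$ with $f_t(0)=f(0)$ and $f_t(0+)=f(0+)$.
Let $S_t$ be the corresponding value of $S$. Then
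\[
\sum_tS_t\le C_1\Big(1+\sum_t\sum_i|w_i^{(t+1)}-w_i^{(t)}|
+\sum_t\int_0^{2R}|f_{t+1}(s)-f_t(s)|\,ds\Big),
\]
where $C_1$ depends only on $f$ and $R$.
\end{corollary}

\begin{proof}
Normalize $f$ as before and take $h=2R$. All the $f_t$ satisfy (\ref{eq:norm})
and (\ref{eq:modulus}) with the same $b$, $\theta$ and $L$, so (\ref{eq:lyap})
holds at each step with the same coefficients. The functions $E$, $H$ and $P$
are double integrals of bounded functions, and so are Lipschitz in $\mu$ for the
total variation norm. The same is true of $U$: compare each of two measures with
their minimum and use (\ref{eq:M}). Since $\kappa\ge1$, the functions $E$ and
$H$ are also Lipschitz in the kernel for the norm of $L^1(0,2R)$, while $V$
involves the kernel only through $b$. All these Lipschitz constants depend only
on $f$ and $R$. Summing (\ref{eq:lyap}) gives the result.
\end{proof}

The last sum in Corollary \ref{cor:varying} is at most $2Rf(0+)$ whenever
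$f_t(s)$ is monotone in $t$, for instance when the bandwidth increases.

\section{Consistency}

We now start the process from a population $\mu_0$. Let $X_t(x)$ be the position
at time $t$ of the point that starts at $x$, so that $\mu_t$ is the image of
$\mu_0$ under $X_t$. A single point may have weight zero, and then the argument
for Corollary \ref{cor:finite} is not available. We have to show that almost
every point keeps a positive amount of mass near it.

\begin{theorem}\label{thm:pop}
Let $f$ be admissible, and let $\mu_0$ be a probability measure on $\mathbb R^p$
with bounded support. For $\mu_0$-almost every $x$,
\[
\sum_{t=0}^\infty\|X_{t+1}(x)-X_t(x)\|<\infty .
\]
The law of $X_\infty=\lim_tX_t$ is carried by finitely many points, at mutual
distances at least $r_f$. If $r_f=\infty$, it is a point mass.
\end{theorem}

\begin{proof}
We use the normalization (\ref{eq:norm}). Put $v_t(x)=\|X_{t+1}(x)-X_t(x)\|$ and
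$r_t=\|X_t(x)-X_t(y)\|$, and define
\begin{align*}
n_t(x)&=\int(1-r_t)_+\,d\mu_0(y),\\
\xi_t(x)&=\int\one\{r_t\le1\}\{v_t(x)+v_t(y)\}\,d\mu_0(y).
\end{align*}
The function $(1-r_t)_+$ can decrease only if $r_t\le1$, and then by at most
$v_t(x)+v_t(y)$. Hence $n_{t+1}\ge n_t-\xi_t$. Since
$(1-r)_+\le\one\{r\le1\}\le2f(r)$, (\ref{eq:force}) gives
\[
\int\xi_t\,d\mu_0\le4S(\mu_t),\qquad\int n_tv_t\,d\mu_0\le2S(\mu_t).
\]
By Theorem \ref{thm:main}, both $\sum_t\xi_t(x)$ and $\sum_tn_t(x)v_t(x)$ are
finite for almost every $x$. For such $x$, the sequence
$n_t(x)+\sum_{s<t}\xi_s(x)$ is nondecreasing and bounded. So $n_t(x)$ has a
limit $n_\infty(x)$.

Partition a ball carrying $\mu_0$ into finitely many Borel sets
$Q_1,\ldots,Q_m$ of diameter at most $1/2$. If $X_t(x)\in Q_j$, then
$n_t(x)\ge\mu_t(Q_j)/2$. Thus $\mu_0(n_t<\epsilon)\le2m\epsilon$ for all $t$ and
all $\epsilon>0$. By Fatou's lemma the same bound holds for $n_\infty$, which is
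therefore positive almost everywhere. Together with $\sum_tn_tv_t<\infty$, this
proves that $\sum_tv_t<\infty$ almost everywhere.

For almost every pair $(x,y)$, the distance $r_t$ has a limit, and
$f(r_t)r_t\to0$ by Theorem \ref{thm:main}. The limit cannot then lie in
$(0,r_f)$. This interval is open, so no two points in the support of the law of
$X_\infty$ have their distance in it. That support is bounded, and hence finite.
\end{proof}

Theorem \ref{thm:pop} defines population clusters for every bounded
distribution. For continuous kernels they can be approximated from samples. The
passage from samples to the population at a fixed time is standard; compare
\citet{bht} and \citet{cfhh}. Let $x_1,x_2,\ldots$ be independent with law
$\mu_0$. Let $x_{i,n}^{(t)}$ be the process started from the first $n$ of them,
with equal weights.

\begin{corollary}\label{cor:sample}
If, in addition, $f$ is continuous, then almost surely, for every $i$,
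\[
\lim_{t\to\infty}\lim_{n\to\infty}x_{i,n}^{(t)}=X_\infty(x_i).
\]
\end{corollary}

\begin{proof}
Let $K$ be the support of $\mu_0$. Almost surely all the $x_i$ lie in $K$, and
their empirical measures converge weakly to $\mu_0$. Empirical averages in $y$
of a continuous function of $(x,y)\in K\times K$ then converge uniformly in $x$.
We show by induction that $X_t$ is continuous on $K$ and that
\[
\max_{i\le n}\|x_{i,n}^{(t)}-X_t(x_i)\|\to0 .
\]
This is clear for $t=0$. If it holds at time $t$, the denominator
$\int f(\|X_t(x)-X_t(y)\|)\,d\mu_0(y)$ is continuous and positive on $K$, and so
is bounded away from zero. Hence $X_{t+1}$ is continuous. As $f$ is uniformly
continuous, the sample numerators and denominators approach the population ones
uniformly in $i\le n$. This completes the induction, and Theorem \ref{thm:pop}
gives the outer limit.
\end{proof}

\begin{remark}
The limits in Corollary \ref{cor:sample} are taken in the opposite order to that
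in Theorem 2 of \citet{chen}, which concerns Normal data, and we do not claim
that they can be exchanged. A fixed horizon is nevertheless relevant to
computation. By Theorem \ref{thm:main}, the rule ``stop when $S<\epsilon$'' stops
after at most $C(f,R)/\epsilon$ updates, for every sample size and dimension.
\end{remark}

\section{Sharpness}

We show that the order $R^2$ in Theorem \ref{thm:main} is attained, even on the
line. Let $f(0)=b\ge1$, let $f=1$ on $(0,1]$, and let $f=0$ on $(1,\infty)$. For
$b=1$ this is the flat kernel. For $b=2$ it is a multiple of the PDD function in
Example 1 of \citet{chen}. We use a chain with heavy ends, an idea taken from
\citet{wedin} and \citet{ye}. Our weights are chosen so that the chain shrinks
without changing its shape.

\begin{theorem}\label{thm:sharp}
For this $f$, every integer $n\ge1$ and $R=3n/2$, there is a finite weighted data
set in $[-R,R]$ with $\sum_tS(\mu_t)\ge R^2/15$.
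\end{theorem}

\begin{proof}
Put $x_0=0$ and, for $1\le j\le n$,
\[
x_{2j-1}=x_{2j-2}+1,\qquad x_{2j}=x_{2j-1}+\tfrac12 .
\]
Then $x_{2n}=R$. Take $\lambda<1$ so close to $1$ that $\lambda x_i>x_{i-1}$ for
$1\le i\le2n$. Starting from $m_{2n}=1$, define positive masses by
\begin{equation}\label{eq:masses}
m_{i-1}(\lambda x_i-x_{i-1})=b\,m_i(1-\lambda)x_i+m_{i+1}(x_{i+1}-\lambda x_i)
\end{equation}
for $i=2n,\ldots,1$, where the last term is omitted for $i=2n$. Extend the
configuration by $x_{-i}=-x_i$ and $m_{-i}=m_i$, and take weights proportional
to the masses. As $\lambda\uparrow1$, (\ref{eq:masses}) shows that the masses
with odd index tend to zero, and that $m_{2n-2j}\to2^{-j}$ for $0\le j\le n$.
The total mass tends to $4-3\cdot2^{-n}$. We can therefore fix $\lambda$ so that
each end point has weight at least $1/4$.

Suppose that the positions at time $t$ are $\lambda^tx_i$, with $\lambda^t>2/3$.
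Since $x_{i+2}-x_i=3/2$, each point is influenced exactly by itself and by the
adjacent points. By (\ref{eq:masses}) and symmetry, the new positions are
$\lambda^{t+1}x_i$. So this description holds up to the first time $T$ with
$\lambda^T\le2/3$.

Here $S\ge A\ge G$, because $f$ vanishes beyond distance $1$. For $t<T$, every
point contributes a nonnegative amount to
$G=\int\rho(x)(|x|^2-|x'|^2)\,d\mu_t(x)$. Each end point has $\rho\ge1/4$.
Keeping only the two end points,
\[
\sum_{t<T}S(\mu_t)\ge\frac{R^2}8\sum_{t<T}(\lambda^{2t}-\lambda^{2t+2})
\ge\frac{R^2}8\cdot\frac59\ge\frac{R^2}{15}.\qedhere
\]
\end{proof}

\section{Discussion and Conclusion}

Monotonicity of the influence function is enough to bound the total interaction
(\ref{eq:intro}) of the blurring mean-shift process, uniformly in the sample
size, the dimension and the weights. The bound gives finite length for all
trajectories of a finite sample, and for almost all trajectories of a bounded
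population. For the Gaussian kernel it is polynomial in the radius. For the
class of truncated kernels that are Lipschitz at the origin, its order in the
radius is optimal.

The theorem limits how much interaction takes place, but not when it takes
place. No convergence rate can be uniform in $N$, since one point between two
large clusters can draw them together arbitrarily slowly \citep{bht}. We have
not optimized the numerical constants, and we do not claim that the exponent
$10$ in Theorem \ref{thm:main} or the factor $N^2$ in Corollary \ref{cor:finite}
is best possible. Our proof uses the boundedness of the data, and it does not
cover populations with unbounded support.

\end{document}
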